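\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bpr}{\overline{pr}}

\title{An Elementary Proof of Mean-field Convergence\\ for Generalized PageRank Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized PageRank (GPR) scores the vertices of a graph by combining the landing probabilities (LP) of a random walk. Li, Chien and Milenkovic bounded the distance between these quantities and their mean-field values on edge-independent random graphs, and deduced convergence theorems for both. We give a short, self-contained proof of their bound, with the same dependence on every parameter. We measure the random walk and the mean-field walk in a single deterministic norm, in which the error obeys a one-line recursion. The probabilistic input is the scalar Chernoff bound and a crude count of closed walks. No matrix concentration theorem is invoked, and no eigenvalue or eigenvector is perturbed. The convergence theorems follow, with two corrections to their printed statements that we show to be necessary.
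\end{abstract}

\section{Introduction}
Many methods for finding the community around a set of seed vertices start a random walk (RW) at the seeds and record its distribution $x^{(k)}$ after $k$ steps. The entries of $x^{(k)}$ are called landing probabilities (LP), and a score $\sum_k\gamma_kx^{(k)}$ is called a generalized PageRank (GPR). Geometric weights give personalized PageRank, and Poisson weights give heat-kernel PageRank. Kloumann et al.~\cite{KUK} proposed choosing the weights by computing the mean-field LPs of a stochastic block model. This raises the question of how close the actual LPs are to the mean-field ones.

For geometric weights and comparable degrees, Avrachenkov et al.~\cite{AKOR,AKL} answered the question for Chung--Lu graphs and two-block models. Li, Chien and Milenkovic~\cite{LCM} treated all edge-independent graphs with minimum expected degree $\omega(\log n)$, all walk lengths and general weights. Their main result is a non-asymptotic bound (Lemma~3.2 there) together with two convergence theorems (Theorems~3.3 and~3.4). Theirs is the only proof in this generality that we know of. It symmetrizes each RW matrix by its own degrees and removes the leading eigenprojection from each. It must then compare the square roots of the degrees, the stationary distributions, the eigenprojections, the symmetrized matrices and the spectra. The last two comparisons use Weyl's inequality and a theorem of Chung and Radcliffe~\cite{CR}, which, like the earlier one of Oliveira~\cite{Ol}, rests on a matrix concentration inequality.

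We never symmetrize the random RW matrix. We regard it as a perturbation of the mean-field matrix, in the norm that makes the latter self-adjoint. The errors we track have coordinate sum zero, and the zero-sum subspace is the same for both walks. Consequently there are no square roots of random degrees, no eigenprojections and no spectra to compare. The only random matrix left to estimate has independent entries, and one paragraph of counting suffices for it.

The tools are known. Separating the stationary part of the error from the transient part is the plan of~\cite{LCM}. A direct comparison of the two RW matrices appears in~\cite{AKL}, in the unweighted norm and for comparable degrees. Negrea and Rosenthal~\cite[Proposition~7]{NR} observed that a perturbed reversible chain contracts zero-sum vectors in the norm of the unperturbed chain, and error recursions like ours are standard for Markov chains~\cite{Mi}. The walk count is Wigner's trace method in the form of F\"uredi and Koml\'os~\cite{FK}, with the summation over a tree used by Lu and Peng~\cite{LP}. Those papers seek a sharp constant, which calls for a finer enumeration and higher degrees. The factor $\sqrt{\log n}$ allowed in~\cite{LCM} lets us do without both.

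Our contribution is to combine these tools into a proof that imports only the scalar Chernoff bound. The same recursion also gives the degree-normalized bound of~\cite{LCM}, for which a second matrix expansion was used there, and a statement about sparser graphs.

\section{Preliminaries}
We mostly keep the notation of~\cite{LCM}. Logarithms are natural.

\textbf{Generalized PageRank.} Let $G$ be an undirected graph on a set $V$ of $n\ge3$ vertices, with loops allowed and adjacency matrix $A$. Put
\[
d=A\mathbf 1,\qquad D=\operatorname{diag}(d),\qquad S=\textstyle\sum_vd_v,\qquad W=AD^{-1},\qquad \pi=d/S.
\]
The matrix $W$ is column-stochastic and $W\pi=\pi$. For a probability vector $x^{(0)}$, the \textbf{LPs} are $x^{(k)}=W^kx^{(0)}$, and the \textbf{degree-normalized LPs} are $z^{(k)}_v=x^{(k)}_v/\pi_v$. For nonnegative weights with sum $\Gamma=\sum_{k\ge0}\gamma_k<\infty$, the \textbf{GPR} is $pr=\sum_{k\ge0}\gamma_kx^{(k)}$. We write $g(a)=\sum_{k\ge1}\gamma_kka^{k-1}$.

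\textbf{Edge-independent random graphs.} The entries $A_{uv}=A_{vu}$ are Bernoulli$(p_{uv})$ variables, independent over unordered pairs. Replacing $A$ by $\bar A=\E A$ in the definitions above, with the same $x^{(0)}$, gives the mean-field objects $\bar d,\bar D,\bar S,\bar W,\bar\pi,\bar x^{(k)},\bar z^{(k)}$ and $\bpr$. Let $\delta=\min_v\bar d_v>0$ and $\Delta=\max_v\bar d_v$. Let $1=\bar\lambda_1\ge\dots\ge\bar\lambda_n\ge-1$ be the eigenvalues of $\bar W$, and let $\bar\lambda=\max\{|\bar\lambda_2|,|\bar\lambda_n|\}$. Set
\[
m=\lceil3\log n\rceil,\qquad \varepsilon=15\sqrt{m/\delta},\qquad \eta=\varepsilon\sqrt{\Delta/\delta},\qquad \rho=\bar\lambda+\varepsilon .
\]
Thus $\varepsilon=o(1)$ means $\delta=\omega(\log n)$, and $\eta=o(1)$ means $\Delta\log n/\delta^2=o(1)$. We write w.h.p.\ for probability $1-O(n^{-2})$.

\textbf{The mean-field norm.} Let $\langle a,b\rangle_*=a^T\bar D^{-1}b$. The associated vector and operator norms are
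\[
\|a\|_*=\|\bar D^{-1/2}a\|_2,\qquad \|M\|_*=\|\bar D^{-1/2}M\bar D^{1/2}\|_2,
\]
and $\sqrt\delta\,\|a\|_*\le\|a\|_2\le\sqrt\Delta\,\|a\|_*$. The matrix $\bar W$ is self-adjoint for this inner product, so $\|\bar W\|_*=1$. Since $\langle a,\bar\pi\rangle_*=\mathbf 1^Ta/\bar S$, the orthogonal complement of its fixed vector $\bar\pi$ consists of the zero-sum vectors. Hence
\begin{align}
\|\bar Wa\|_*&\le\bar\lambda\|a\|_*\qquad\text{if }\mathbf 1^Ta=0,\label{eq:contract}\\
\|x^{(0)}\|_*^2&=1/\bar S+\|x^{(0)}-\bar\pi\|_*^2.\label{eq:pyth}
\end{align}

\section{Mean-field Convergence of LPs and GPRs}\label{sec:results}
We state the non-asymptotic bound first and its consequences afterwards. The proofs are in the Supplement.

\begin{lemma}[{cf.\ \cite[Lemma 3.2]{LCM}}]\label{lem:main}
Suppose that $\varepsilon\le1$. There is an event $\mathcal E$ of probability at least $1-4n^{-2}$ on which, for all $x^{(0)}$, all $k\ge1$ and all weights,
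\begin{align}
\|x^{(k)}-\bar x^{(k)}\|_2&\le\frac{\varepsilon}{\sqrt n}+3\eta\,k\rho^{k-1}\|x^{(0)}\|_2,\label{eq:lp}\\
\|pr-\bpr\|_2&\le\frac{\Gamma\varepsilon}{\sqrt n}+3\eta\,g(\rho)\|x^{(0)}\|_2.\label{eq:gpr}
\end{align}
\end{lemma}

As $m\le4\log n$, inequality~\eqref{eq:lp} gives the bound of~\cite{LCM} with absolute constants:
\[
\|x^{(k)}-\bar x^{(k)}\|_2\le30\sqrt{\frac{\log n}{n\delta}}+90\,k\Big(\bar\lambda+30\sqrt{\frac{\log n}{\delta}}\Big)^{k-1}\sqrt{\frac{\Delta\log n}{\delta^2}}\;\|x^{(0)}\|_2 .
\]
In the next two theorems, the model, $x^{(0)}$, $k\ge1$ and the weights may all depend on $n$, while $c$ and $c'$ are positive constants.

\begin{theorem}[{cf.\ \cite[Theorem 3.3]{LCM}}]\label{thm:lp}
Either of the following conditions implies that $\|x^{(k)}-\bar x^{(k)}\|_1=o(1)$ w.h.p.
\begin{itemize}
\item[1)] $\|x^{(0)}\|_2=O(n^{-1/2})$ and $\eta\min\{k,(1-\bar\lambda)^{-1}\}=o(1)$. If $\eta=o(1)$, this allows every sequence $k$ when $\bar\lambda<1-c$, and every bounded sequence $k$ in general.
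\item[2)] $\delta=\omega(\log n)$, $\bar\lambda<1-c$ and $k\ge c^{-1}\log(n\Delta/\delta)$, with $x^{(0)}$ arbitrary.
\end{itemize}
\end{theorem}

\begin{theorem}[{cf.\ \cite[Theorem 3.4]{LCM}}]\label{thm:gpr}
The following hold w.h.p.
\begin{itemize}
\item[1)] If $\|x^{(0)}\|_2=O(n^{-1/2})$, $\eta=o(1)$, $\bar\lambda<1-c$ and $\Gamma=O(1)$, then $\|pr-\bpr\|_1=o(1)$.
\item[2)] If $\gamma_0/\Gamma\ge c'$, $\eta=o(1)$ and $\bar\lambda<1-c$, then $\|pr-\bpr\|_2/\|\bpr\|_2=o(1)$ for every $x^{(0)}$.
\item[3)] If $\delta=\omega(\log n)$, $g(\bar\lambda+c')=O\big(\sqrt{\delta/(n\Delta)}\big)$ and $\Gamma=O(1)$, then $\|pr-\bpr\|_1=o(1)$ for every $x^{(0)}$.
\end{itemize}
\end{theorem}

\textbf{Remarks on the statements.} We depart from the printed statements of~\cite{LCM} in two respects. First, part~1) of Theorem~\ref{thm:lp} is asserted there for every sequence $k$ whenever $\eta=o(1)$, with no spectral gap. Second, the total weight is treated there as a constant. This is explicit in the proof of part~1) of the GPR theorem, but $\Gamma$ does not appear in the counterparts of~\eqref{eq:gpr} and of part~3). Section~\ref{app:examples} shows that the statements are false without these corrections.

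Degree normalization removes the first term of~\eqref{eq:lp}.

\begin{lemma}[{cf.\ \cite[Lemma 3.5]{LCM}}]\label{lem:dn}
Suppose that $\varepsilon\le1$. On $\mathcal E$, for all $x^{(0)}$ and all $k\ge1$,
\[
\|z^{(k)}-\bar z^{(k)}\|_2\le16\,\eta\,k\rho^{k-1}\|z^{(0)}\|_2 .
\]
\end{lemma}

\section{Discussion and Future Directions}
(1) The behavior of GPRs when $\delta$ is not $\omega(\log n)$ is left open in~\cite{LCM}. Our recursion gives a partial answer when it is read in $\ell_1$. For any deterministic $x^{(0)}$, any $\delta>0$ and $\bar\lambda<1$, a variance computation (Section~\ref{app:sparse}) shows that
\begin{equation}\label{eq:sparse}
\E\sup_{k\ge0}\|x^{(k)}-\bar x^{(k)}\|_1\le\frac{6\sqrt n\,\|x^{(0)}\|_2}{(1-\bar\lambda)\sqrt\delta}.
\end{equation}
So if convergence in probability is enough, the hypothesis $\eta=o(1)$ in part~1) of Theorem~\ref{thm:gpr} can be weakened to $\delta\to\infty$.

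(2) Inequality~\eqref{eq:sparse} says nothing about a single seed. In sparse graphs some vertices may be isolated, so an extension of part~2) of Theorem~\ref{thm:lp} would have to exclude exceptional seeds. We do not pursue this here.

\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

We use the Chernoff bound~\cite[Theorem 1.1]{DP} in the following rescaled form. If $Z$ is a sum of independent $[0,2]$-valued variables and $\mu=\E Z$, then $\Prob(|Z-\mu|>\theta\mu)\le2e^{-\theta^2\mu/6}$ for $0\le\theta\le1$.

\section{Proofs of the Results in Section~\ref{sec:results}}
\subsection{Proof of Lemma~\ref{lem:main} and Lemma~\ref{lem:dn}}
Put $t=\varepsilon/3=5\sqrt{m/\delta}\le1/3$ and $X=\bar D^{-1/2}(A-\bar A)\bar D^{-1/2}$. Let $\mathcal E$ be the event that
\[
\|X\|_2\le t,\qquad |S-\bar S|\le t\sqrt{\delta\bar S},\qquad |d_v-\bar d_v|\le t\sqrt{\delta\bar d_v}\quad\text{for all }v.
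\]
On $\mathcal E$, the ratios $S/\bar S$ and $d_v/\bar d_v$ lie within $t$ of $1$. In particular, no vertex is isolated.

\begin{lemma}\label{lem:event}
$\Prob(\mathcal E)\ge1-4n^{-2}$.
\end{lemma}
\begin{proof}
By the Chernoff bound with $\theta=t\sqrt{\delta/\mu}$, each of the $n+1$ scalar conditions fails with probability at most $2e^{-m}$.

The entries of $X$ are centered and independent up to symmetry. They satisfy $|X_{uv}|\le1/\delta$ and $\sum_v\E X_{uv}^2\le\sum_vp_{uv}/(\bar d_u\delta)=1/\delta$. Expand $\E\operatorname{tr}X^{2m}$ over closed walks of length $2m$. A walk contributes only if it uses each of its edges at least twice. Suppose that $s$ of its steps reach a new vertex. These steps use $s$ distinct edges, which form a tree $T$, so $s\le m$. Keep two factors for each edge of $T$ and bound the other factors by $1/\delta$. The walk then contributes at most
\[
\delta^{-(2m-2s)}\prod_{uv\in T}\E X_{uv}^2 .
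\]
Number the vertices of the walk $0,\dots,s$ in order of first visit, and call the resulting sequence of numbers its pattern. For a fixed pattern, sum the product over the choice of vertex $s$, then of vertex $s-1$, and so on. Each sum removes a leaf of $T$ and gives a factor at most $1/\delta$, and the root gives a factor $n$. So each pattern contributes at most $n\delta^{-(2m-s)}$. A pattern is specified by the positions of the $s$ new steps and by one of at most $s+1\le2m$ destinations for each other step. Since $2m\le\delta$,
\[
\E\|X\|_2^{2m}\le\E\operatorname{tr}X^{2m}\le n\sum_{s=0}^m\binom{2m}{s}\Big(\frac{2m}{\delta}\Big)^{2m-s}\le n\Big(\frac{8m}{\delta}\Big)^m .
\]
Markov's inequality gives $\Prob(\|X\|_2>t)\le n(8/25)^m\le ne^{-m}$. The total failure probability is at most $(3n+2)e^{-m}\le4n^{-2}$.
\end{proof}

The rest of the argument is deterministic and takes place on $\mathcal E$.

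\begin{proof}[Proof of Lemma~\ref{lem:main}]
The relations $WD=A$ and $S\pi=d$ give
\begin{equation}\label{eq:ident}
W-\bar W=(A-\bar A)\bar D^{-1}-W(D-\bar D)\bar D^{-1},\qquad
\pi-\bar\pi=\frac{(d-\bar d)-(S-\bar S)\pi}{\bar S}.
\end{equation}
The first identity yields $\|W-\bar W\|_*\le t+t\|W\|_*\le2t+t\|W-\bar W\|_*$. In the second, $\|d-\bar d\|_2$ and $|S-\bar S|$ are at most $t\sqrt{\delta\bar S}$, and $\|\pi\|_2\le1$. As $t\le1/3$ and $\varepsilon=3t$, we obtain
\begin{equation}\label{eq:onestep}
\|W-\bar W\|_*\le\varepsilon,\qquad \|\pi-\bar\pi\|_2\le\varepsilon\sqrt{\delta/\bar S}\le\varepsilon/\sqrt n .
\end{equation}
Now center each walk at its own stationary distribution. The vectors
\[
y^{(k)}=\bar x^{(k)}-\bar\pi,\qquad h^{(k)}=(x^{(k)}-\pi)-y^{(k)}
\]
have coordinate sum zero. They satisfy $y^{(k+1)}=\bar Wy^{(k)}$ and
\begin{equation}\label{eq:rec}
h^{(k+1)}=Wh^{(k)}+(W-\bar W)y^{(k)},\qquad h^{(0)}=\bar\pi-\pi .
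\end{equation}
Let $r=\|x^{(0)}\|_*$. By \eqref{eq:contract}, \eqref{eq:pyth} and \eqref{eq:onestep},
\[
\|y^{(k)}\|_*\le\bar\lambda^kr,\qquad \|h^{(0)}\|_*\le\varepsilon/\sqrt{\bar S}\le\varepsilon r,\qquad
\|h^{(k+1)}\|_*\le\rho\|h^{(k)}\|_*+\varepsilon\rho^kr .
\]
By induction, and because $\rho\le2$,
\begin{equation}\label{eq:key}
\|h^{(k)}\|_*\le(\rho^k+k\rho^{k-1})\,\varepsilon r\le3k\rho^{k-1}\varepsilon r\qquad(k\ge1).
\end{equation}
Finally, $x^{(k)}-\bar x^{(k)}=(\pi-\bar\pi)+h^{(k)}$. Since $\|h^{(k)}\|_2\le\sqrt\Delta\|h^{(k)}\|_*$ and $r\le\|x^{(0)}\|_2/\sqrt\delta$, the bounds \eqref{eq:onestep} and \eqref{eq:key} give~\eqref{eq:lp}. The error at $k=0$ is zero, so summing with weights $\gamma_k$ gives~\eqref{eq:gpr}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dn}]
The ratio $q_v=\pi_v/\bar\pi_v$ lies between $\frac{1-t}{1+t}$ and $\frac{1+t}{1-t}$. Hence $\frac12\le q_v\le2$ and $|1-q_v|\le\varepsilon$. We have
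\[
z^{(k)}_v-\bar z^{(k)}_v=\frac{h^{(k)}_v+y^{(k)}_v}{\pi_v}-\frac{y^{(k)}_v}{\bar\pi_v}=\frac{\bar S}{q_v\bar d_v}\Big(h^{(k)}_v+(1-q_v)y^{(k)}_v\Big).
\]
By~\eqref{eq:key} and $\bar\lambda^k\le\rho^{k-1}$, it follows that
\[
\|z^{(k)}-\bar z^{(k)}\|_2\le\frac{2\bar S}{\sqrt\delta}\big(\|h^{(k)}\|_*+\varepsilon\|y^{(k)}\|_*\big)\le\frac{8\varepsilon k\rho^{k-1}}{\sqrt\delta}\,\bar Sr .
\]
To finish, note that $\bar Sr=\|\bar D^{1/2}\bar z^{(0)}\|_2\le2\sqrt\Delta\|z^{(0)}\|_2$, because $\bar z^{(0)}_v=q_vz^{(0)}_v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}
In every part of the two theorems $\varepsilon=o(1)$, so we may take $n$ large and work on $\mathcal E$. By~\eqref{eq:lp} and the Cauchy--Schwarz inequality,
\[
\|x^{(k)}-\bar x^{(k)}\|_1\le\varepsilon+3\eta\,k\rho^{k-1}\sqrt n\,\|x^{(0)}\|_2 .
\]
1) Let $\tau=\min\{k,(1-\bar\lambda)^{-1}\}$, so that $\varepsilon\tau\le\eta\tau\le1/2$. If $\tau=k$, then $k\rho^{k-1}\le ke^{\varepsilon k}\le2\tau$. Otherwise $1-\rho\ge1/(2\tau)$, and $k\rho^{k-1}\le\sum_{j<k}\rho^j\le2\tau$. The error is therefore $O(\eta\tau)=o(1)$.

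2) For large $n$ we have $\rho\le1-2c/3\le e^{-2c/3}$. The condition on $k$ says that $\eta\sqrt n\le\varepsilon e^{ck/2}$. As $\|x^{(0)}\|_2\le1$, the error is at most $\varepsilon+3e^{2c/3}\varepsilon\,ke^{-ck/6}=O(\varepsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:gpr}}
In parts 1) and 2), $\rho\le1-c/2$ for large $n$. Hence $k\rho^{k-1}\le2/c$ for all $k$, and $g(\rho)\le2\Gamma/c$. Since $\varepsilon\le\eta$ and $n^{-1/2}\le\|x^{(0)}\|_2$, inequality~\eqref{eq:gpr} gives
\[
\|pr-\bpr\|_2\le(1+6/c)\,\eta\,\Gamma\,\|x^{(0)}\|_2 .
\]
For 1), multiply by $\sqrt n$. For 2), divide by $\|\bpr\|_2\ge\gamma_0\|x^{(0)}\|_2\ge c'\Gamma\|x^{(0)}\|_2$. In part 3), $\rho\le\bar\lambda+c'$ for large $n$, so~\eqref{eq:gpr} gives
$\|pr-\bpr\|_1\le\Gamma\varepsilon+3\varepsilon\sqrt{n\Delta/\delta}\;g(\bar\lambda+c')=O(\varepsilon)$. \qed

\section{Supplementary Observations}
Nothing in this section is used in the proofs above.

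\subsection{Necessity of the Two Corrections}\label{app:examples}
\textbf{Long walks without a gap.} Take two blocks of size $n/2$, with $p_{uv}=1$ inside the blocks and $p_{uv}=n^{-4}$ between them. Let $x^{(0)}$ be uniform on the first block. Then $\|x^{(0)}\|_2=\sqrt{2/n}$ and $\eta=o(1)$. With probability at least $1-n^{-2}$, no edge joins the blocks, and $x^{(k)}$ never puts mass on the second block. The mean-field walk puts mass $(1-\bar\lambda^k)/2$ there, where $\bar\lambda=(1-n^{-4})/(1+n^{-4})$. For $k=n^5$, the $\ell_1$-distance therefore tends to $1$.

\textbf{Unbounded total weight.} Take $p_{uv}=1/2$ for all $u,v$, so that $\bar\lambda=0$. Let $\gamma_n=n^3$ be the only nonzero weight. Then $g(1/2)$ is exponentially small. On $\mathcal E$, inequality~\eqref{eq:key} gives $\|pr-\bpr\|_1=n^3\|\pi-\bar\pi\|_1+o(1)$. Two given vertices have different degrees with probability at least $1/2$, as one sees by conditioning on everything except the loop at one of them. In that case $\|\pi-\bar\pi\|_1\ge1/S\ge n^{-2}$, and the distance diverges. So $\Gamma$ cannot be dropped from~\eqref{eq:gpr} or from part~3) of Theorem~\ref{thm:gpr}.

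\subsection{Proof of Inequality~\eqref{eq:sparse}}\label{app:sparse}
Let the walk stay put at isolated vertices, and set $\pi=\bar\pi$ if $S=0$. Then \eqref{eq:ident} and \eqref{eq:rec} hold for every realization of $G$. Since $W$ does not increase $\ell_1$-norms, \eqref{eq:rec} gives
\[
\sup_k\|x^{(k)}-\bar x^{(k)}\|_1\le2\|\pi-\bar\pi\|_1+\sum_{j\ge0}\|(W-\bar W)y^{(j)}\|_1 .
\]
For a deterministic vector $y$, independence within each row of $A$ shows that
\[
\E\|(A-\bar A)\bar D^{-1}y\|_2^2=\E\|(D-\bar D)\bar D^{-1}y\|_2^2=\sum_{u,v}\operatorname{Var}(A_{uv})\frac{y_v^2}{\bar d_v^2}\le\|y\|_*^2 .
\]
By~\eqref{eq:ident} and Cauchy--Schwarz, $\E\|(W-\bar W)y\|_1\le2\sqrt n\|y\|_*$. In the same way,
$\E\|\pi-\bar\pi\|_1\le2\sum_v\sqrt{\bar d_v}/\bar S\le2/\sqrt\delta$.
The vectors $y^{(j)}$ are deterministic, with $\|y^{(j)}\|_*\le\bar\lambda^j\|x^{(0)}\|_2/\sqrt\delta$. Summing over $j$ and using $\sqrt n\|x^{(0)}\|_2\ge1$ proves~\eqref{eq:sparse}. \qed

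\end{document}
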